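# Local likelihood on the torus for thin and singular ridges: locally minimax rates up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sin-polynomial local likelihood for toroidal densities proportional to $\exp\{V-|\Phi|^2/(2\delta^2)\}$. Here $V$ is $\beta$-Hölder, the vector-valued map $\Phi$ is $\alpha$-Hölder with $\alpha\ge1$ and comes within $O(\delta)$ of zero, and $\delta$ may be as small as any fixed negative power of the sample size $n$. The zero set of $\Phi$ may cross itself, have cusps or change dimension. For a sufficiently high fixed degree, we bound the truncated error of the unmodified log-density estimator at a typical point. When the concentration is selected locally from the data, the squared Hellinger risk is at most an explicit functional $\rho_n(f)$ of the density, up to logarithmic factors. Unless $\rho_n(f)$ is of order $1/n$, no estimator improves on this by more than logarithmic factors over a neighbourhood of that same density. For $k$-dimensional ridges and $\alpha\ge\beta+1$, about $\delta^{-k/\alpha}$ observations suffice, whereas linear estimators need order $\delta^{-k}$ in the worst case.

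**Keywords** Circular data · Density estimation · Local likelihood · Local minimax risk · Singular ridges · von Mises kernel

**Mathematics Subject Classification** 62G07 · 62H11

## 1 Introduction

A vector of $d$ angles is a point on a torus. When the angles obey approximate constraints, their distribution occupies a thin part of that torus. The dihedral angles of a molecule are an example: stiff energy terms confine them to narrow valleys, which can bend, meet and merge.

Local likelihood density estimation, due to Loader (1996) and Hjort and Jones (1996), fits a simple model for the log-density in each kernel window. Di Marzio et al. (2018) brought it to the torus by means of polynomials in the sines of the angles. They reported sizeable gains over the kernel estimator for concentrated and correlated populations, and seemingly adaptive behaviour on protein data.

The available asymptotic theory fixes the density and lets the window shrink; see also Park et al. (2002) and Strähl et al. (2018). It then gives the same rates as for linear estimators with higher-order kernels. Hall and Tao (2002) showed that even the constants can favour the kernel estimator. Gao et al. (2016) exploited the ability of local quadratic fits to follow the geometry of the data, for the purpose of entropy estimation.

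A separate literature treats data on or near manifolds. Aamari and Levrard (2019) and Tang and Yang (2023) give minimax theory for manifolds and for distributions supported on them. Qiao and Yao (2026) recover a $C^2$ manifold from a kernel log-density ridge. Two papers are closest to our problem. Berenfeld et al. (2022) obtain posterior rates in a tube of width $\delta$ around a $k$-dimensional manifold of positive reach. They allow more general cross-sections than we do, and their bound contains $(n\delta^k)^{-1/2}$ even when the cross-section is infinitely smooth. Chae et al. (2023) obtain Hellinger rates for a smooth generator observed with Gaussian noise, using a nonconvex likelihood maximization over neural networks. Both give bounds over a whole class, described by a dimension.

Here we make no assumption on the shape of the ridge. We determine the local minimax risk, up to logarithms, around each individual density for which it is not already parametric. We show that it is attained by local likelihood with isotropic von Mises windows, through concave maximizations only. The procedure estimates no tangent space, dimension or thickness. We also show that no linear estimator can match it on thin ridges.

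Section 2 describes the estimator and the populations. Section 3 states the upper and lower bounds, Sect. 4 covers computation and interpretation, and Sect. 5 discusses limitations. Proofs are in the Appendix.

## 2 The model

Let $\Theta_1,\dots,\Theta_n$ be a random sample from a density $f$ on $\mathbb T^d=[-\pi,\pi)^d$. Write $F(Q)=\int_Qf$, and let $|x-\theta|$ be the periodic Euclidean distance. For a centre $\theta$ and a concentration $\kappa=h^{-2}$, $0<h\le1$, we use the von Mises weight

$$
w(x)=\exp\Big[-\kappa\sum_{j=1}^d\{1-\cos(x_j-\theta_j)\}\Big].
$$

It satisfies $e^{-|x-\theta|^2/(2h^2)}\le w(x)\le e^{-|x-\theta|^2/(5h^2)}$.

Let $\mathcal P_\theta$ be the space of polynomials of total degree at most $p$ in $\sin(x_1-\theta_1),\dots,\sin(x_d-\theta_d)$. Its dimension is $N=\binom{p+d}{d}$. Denote by $\hat P_\theta$ the maximizer over $\mathcal P_\theta$ of

$$
\mathcal L(P)=\sum_{i=1}^n w(\Theta_i)P(\Theta_i)-n\int we^{P}. \tag{1}
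$$

The estimator of $\log f(\theta)$ in Di Marzio et al. (2018) is $\hat a_0(\theta)=\hat P_\theta(\theta)$. No penalty or coefficient bound is imposed.

For fixed $\theta$ and $n\ge N$, almost surely no nonzero $P\in\mathcal P_\theta$ vanishes on the whole sample. The strictly concave function (1) then tends to $-\infty$ along every ray: through the integral if $P$ is positive somewhere, and through the sum otherwise. So $\hat P_\theta$ exists and is unique. The equation for the intercept gives

$$
\int we^{\hat P_\theta}=\frac1n\sum_{i=1}^n w(\Theta_i)\le1. \tag{2}
$$

Let $\|\cdot\|_\gamma$ be the usual Hölder norm, based on derivatives of order up to $\lceil\gamma\rceil-1$. Fix $\alpha\ge1$, $\beta>0$, $L\ge1$, $A>0$ and an integer $m\ge1$. For $n^{-A}\le\delta\le1$, let $\mathcal G$ be the class of densities

$$
f(x)=\frac1Z\exp\Big\{V(x)-\frac{|\Phi(x)|^2}{2\delta^2}\Big\}, \tag{3}
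$$

where $V:\mathbb T^d\to\mathbb R$ and $\Phi:\mathbb T^d\to\mathbb R^m$ satisfy

$$
\|V\|_\beta\le L,\qquad \|\Phi\|_\alpha\le L,\qquad \min|\Phi|\le L\delta .
$$

There is no rank condition on the derivative of $\Phi$. The choice $\Phi=\sin x_1\sin x_2$ gives crossing ridges, and $\Phi=\sin^2x_2-\sin^3x_1$ gives cusps. Every nonempty closed set is the zero set of some admissible $\Phi$.

The bivariate von Mises model of Singh et al. (2002) with zero means, equal concentrations $c$ and interaction $\lambda\ge\max(c,1)$ also has the form (3). Take $V=0$, $\delta=\lambda^{-1/2}$ and

$$
\Phi=(\sin x_1-\sin x_2,\ \cos x_1-c/\lambda,\ \cos x_2-c/\lambda).
$$

The two correlated test populations of Di Marzio et al. (2018) are of this kind. Both are close to the singular case $c=\lambda$.

For a dyadic scale $h=2^{-j}$, $j\ge0$, let $\mathcal D_h$ be the partition of $\mathbb T^d$ into cubes of side $2\pi h$. Put

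$$
b(h)=\min\{1,\ h^\beta+h^\alpha/\delta\},
$$

$$
\rho_n(f)=\max_{h}\sum_{Q\in\mathcal D_h}\min\Big\{b(h)^2F(Q),\frac1n\Big\}. \tag{4}
$$

Roughly, $b(h)$ is the largest relative change in $f$ that the smoothness conditions allow within one cube. Each cube contributes the squared Hellinger size of that change, capped at the level $1/n$ where it becomes detectable. Taking $h=1$ shows that $\rho_n(f)\ge1/n$.

Throughout we assume

$$
p\ge\max\{2\lceil\alpha\rceil-2,\ \lceil\beta\rceil-1\}. \tag{5}
$$

Constants $c,C,C_0,n_0$ are positive and depend only on $d,m,\alpha,\beta,L,A,p$, and on $k$ where it appears. They never depend on $f$, $\delta$, $h$ or $n$. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

## 3 Accuracy

### 3.1 Fixed concentration

We first consider the original estimator, with one concentration for the whole torus. For dyadic $h$, set

$$
r_n(f,h)=b(h)^2+\sum_{Q\in\mathcal D_h}\min\{F(Q),1/n\}.
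$$

**Theorem 1** *Assume (5) and $n\ge n_0$. Let $f\in\mathcal G$, and let $\Theta\sim f$ be independent of the sample. For every dyadic $h$, the estimator with $\kappa=h^{-2}$ satisfies*

$$
\mathrm E\min\big[1,\{\hat a_0(\Theta)-\log f(\Theta)\}^2\big]\le(\log n)^C\,r_n(f,h).
$$

The proof is in the Appendix.

**Remark 1** Derivatives of $\log f$ can be of order $\delta^{-2}$, so the usual expansions are not uniform in $\delta$. In Theorem 1 the approximation error stays small for windows of width nearly $\delta^{1/\alpha}$, which for $\alpha>1$ is far more than $\delta$. The stochastic term counts only the windows that carry mass.

### 3.2 Smoothing degree selection

Near a singularity the mass per window can vary by powers of $n$, so we let the concentration vary too. Split the sample into two halves, the second of size $n_2$.

For each dyadic cube $Q\in\mathcal D_h$ of generation $j\le(\log n)^2$, let $\hat P_Q$ be the fit (1) computed from the first half. Its centre is the centre of $Q$ and its concentration is $h^{-2}$. A *candidate* consists of a partition $\mathcal T$ of the torus into such cubes, of possibly different sizes, and flags $\epsilon_Q\in\{0,1\}$. It defines the function

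$$
g=\frac1n+\sum_{Q\in\mathcal T}\epsilon_Q\,e^{\hat P_Q}\,\mathbf 1_Q .
$$

Let $\hat g$ be a candidate maximizing

$$
\sum_{\text{second half}}\log g(\Theta_i)-n_2\int g-6|\mathcal T|, \tag{6}
$$

and put $\tilde f=\hat g/\int\hat g$. The degree $p$ is the only input.

For $f\in\mathcal G$, represented by $(V,\Phi)$, let $\mathcal U_n(f)$ be the set of densities of the form (3), with the same $\delta$, given by pairs $(V',\Phi')$ such that

$$
\|V'-V\|_\beta\le1,\qquad\|\Phi'-\Phi\|_\alpha\le1,\qquad\sup|\Phi'-\Phi|\le\delta/\log n .
$$

These densities have essentially the same ridge as $f$, since it moves by a vanishing fraction of its thickness.

**Theorem 2** *Assume (5) and $n\ge n_0$. For every $f\in\mathcal G$,*

$$
\sup_{f'\in\mathcal U_n(f)}\mathrm E_{f'}H^2(f',\tilde f)\le(\log n)^C\rho_n(f).
$$

### 3.3 Lower bounds

The next result shows that the bound in Theorem 2 is the right one around each density separately.

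**Theorem 3** *Let $n\ge n_0$. For every $f\in\mathcal G$ with $\rho_n(f)\ge C_0/n$,*

$$
\inf_{\hat f}\ \sup_{f'\in\mathcal U_n(f)}\mathrm E_{f'}H^2(f',\hat f)\ge\frac{c\,\rho_n(f)}{(\log n)^4},
$$

*where the infimum is over all estimators, including those that use $V$, $\Phi$ and $\delta$.*

For the excluded densities, Theorem 2 already gives the parametric rate up to logarithms. A volume condition turns the general bounds into a familiar form.

**Corollary 1** *Assume (5), $n\ge n_0$ and $\alpha\ge\beta+1$. Let $f\in\mathcal G$, and suppose that for some real $k\in(0,d]$,*

$$
\mathrm{vol}\{|\Phi|\le t\}\le Lt^{d-k}\{\log(e/t)\}^L\quad(0<t\le1),\qquad \delta\le n^{-1/(2\beta+k)}.
$$

*Then the risk in Theorem 2, and the risk in Theorem 1 for a suitable $h$, are at most*

$$
(\log n)^C\Big\{n^{-2\beta/(2\beta+k)}+(n\delta^{k/\alpha})^{-2\alpha/(2\alpha+k)}\Big\}. \tag{7}
$$

The crossing $\Phi=\sin x_1\sin x_2$ satisfies the volume condition with $k=1$, so it obeys the same bound as a smooth curve. The second term of (7) also arises in the generative model of Chae et al. (2023).

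Call an estimator *linear* if it equals $n^{-1}\sum_iG(x,\Theta_i)$ for a bounded, measurable, nonrandom function $G$, which may depend on $n$ and $\delta$. This covers kernels of any order, with nonrandom bandwidth matrices that may vary with location.

For an integer $1\le k<d$, write $x=(t,y)\in\mathbb T^k\times\mathbb T^{d-k}$. Let $\mathcal R_k$ be the family (3) with $V=0$ and

$$
\Phi=\big(\sin\{y_1-u-\varphi(t)\},\ \sin y_2,\dots,\sin y_{d-k}\big),\qquad\varphi(t)=\sum_{j=1}^k(v_j\sin t_j+v_j'\cos t_j),
$$

where $u\in[-\pi,\pi)$ and $v_j,v_j'\in[-1,1]$. These ridges are smooth and nonsingular. For $L$ large enough they belong to $\mathcal G$ and satisfy the volume condition.

**Theorem 4** *For all $n\ge1$ and $\delta\le1$, every linear estimator satisfies*

$$
\sup_{f\in\mathcal R_k}\mathrm E\int|\hat f-f|\ge c\,(1+n\delta^k)^{-1/2}.
$$

**Remark 2** Let $\delta\to0$ and $n\asymp\delta^{-s}$, with $k/\alpha<s<k$ and $\alpha\ge\beta+1$. No linear estimator is uniformly consistent in $L_1$ on $\mathcal R_k$. Since $\int|\tilde f-f|\le2H(f,\tilde f)$, Corollary 1 shows that $\tilde f$ converges at a polynomial rate. The full quadratic fit ($p=2$, $\alpha=2$, $\beta=1$) already covers every $s>k/2$. Any $s>0$ is covered by a sufficiently large fixed degree.

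## 4 Computational aspects and interpretation

Criterion (6) is additive over cubes, so it is maximized by one upward pass through the dyadic tree. For a cube containing no point of the second half, it is optimal not to split and to take $\epsilon_Q=0$. Hence only $O(n\log^2n)$ fits are needed. Each is a concave maximization in $N$ variables, whose objective involves a $d$-dimensional integral.

The likelihood equations match the weighted moments of the fit to those of the data, up to degree $p$. Let $\Phi^\circ$ be a Taylor polynomial of $\Phi$ in the sine coordinates. By (5), $|\Phi^\circ|^2$ is among the matched functions. It is small on the nearby data, so it must be small under the fit, whatever the shape of its zero set.

Searching for $\Phi^\circ$ itself would be a nonconvex problem. Local likelihood avoids it by working in a linear space that contains $|\Phi^\circ|^2$. A related use of moments to detect algebraic supports appears in Pauwels et al. (2021).

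## 5 Discussion

On thin ridges, local likelihood differs from linear smoothing in the exponent of the required sample size. With locally selected concentration, it is within logarithmic factors of the local minimax risk, and singularities need no special treatment.

The results have several limits. We have not optimized the logarithms, and the constants depend on $d$ and $p$. Theorem 1 concerns the un-normalized estimator at points drawn from $f$; it does not control the integral of $e^{\hat a_0}$, to which spurious peaks away from the ridge could contribute. Theorem 2 avoids this difficulty by using each fit on a whole cube, at the price of a discontinuous estimate. We have analysed the hold-out criterion (6), and not the leave-one-out criterion of Di Marzio et al. (2018). Finally, the Boltzmann form (3) is used essentially, and arbitrary noise distributions are not covered.

## Appendix

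Write $\Lambda=\log n$ and $E=\{|\Phi|\le\delta\Lambda\}$. Since $\Phi$ is Lipschitz and $\min|\Phi|\le L\delta$, every $f\in\mathcal G$ satisfies, for $n\ge n_0$,

$$
Z\ge c\delta^d,\qquad f\le C\delta^{-d}e^{-|\Phi|^2/(2\delta^2)},\qquad F(E^c)\le n^{-2}. \tag{8}
$$

For a weight $w$ with values in $[0,1]$ and a positive function $g$, put

$$
H_w^2(g)=\int w(\sqrt f-\sqrt g)^2,\qquad D_w(g)=\int w\{f\log(f/g)-f+g\}.
$$

Then $H_w^2\le D_w$ and $\mathrm E\{\mathcal L(\log f)-\mathcal L(\log g)\}=nD_w(g)$. Concavity gives $(g/f)^{w/2}\le1+w(\sqrt{g/f}-1)$. The expectation of the right side is $1+\frac12\int w(g-f)-\frac12H_w^2(g)$. Hence, for nonrandom $g$,

$$
\mathrm E\exp\Big[\tfrac12\big\{\mathcal L(\log g)-\mathcal L(\log f)+nH_w^2(g)\big\}\Big]\le1. \tag{9}
$$

This is a weighted form of the affinity bound used by Barron and Cover (1991).

**Lemma 1** *Let $f$ be any density with $f\le n^B$. Let $n^{-B}\le h\le1$ and $n\ge\max(N,3)$. For every $\theta$, with $C=C(d,p,B)$,*

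$$
\mathrm EH_w^2(e^{\hat P_\theta})\le\min\Big\{2\int wf,\ \ 2\inf_{P\in\mathcal P_\theta}D_w(e^P)+\frac{C\Lambda}n\Big\}.
$$

*Proof* Write $\hat P=\hat P_\theta$. We have $H_w^2(e^{\hat P})\le\int wf+\int we^{\hat P}$, so the first bound follows from (2). For the second, consider two events.

(i) At least $N$ observations have $w(\Theta_i)\ge1/n$.

(ii) For every $N$ distinct observations, the matrix of the $N$ sin-monomials evaluated at them has determinant at least $n^{-C_1}$ in absolute value.

If (i) fails, (2) gives $\int we^{\hat P}\le N/n$. Let $q=\Pr\{w(\Theta_1)\ge1/n\}$. Then $\int wf\le q+1/n$ and $q\Pr\{\mathrm{Bin}(n,q)<N\}\le N/(n+1)$. So the failure of (i) contributes at most $C/n$ to the expectation.

The determinant in (ii) is a fixed nonzero trigonometric polynomial in the variables $\Theta_i-\theta$. By the Remez inequality, the set where its modulus is below $\varepsilon$ has volume at most $C\varepsilon^c$. There are at most $n^N$ subsets, each with joint density at most $n^{BN}$. Thus for large $C_1$ the event (ii) fails with probability at most $1/n$. As the loss is at most 2, this contributes at most $2/n$.

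Suppose both events hold, and let $R=\sup|\hat P|$. The function $\log(we^{\hat P})$ has Lipschitz constant at most $C(R+\kappa)$. By (2), $we^{\hat P}\le C(R+\kappa)^d$ everywhere. Since $w\log(1/w)\le1$, it follows that $w\hat P\le C\log(2+R+\kappa)$.

Next, $\mathcal L(\hat P)\ge\mathcal L(0)$ gives $\sum_iw(\Theta_i)\hat P(\Theta_i)\ge-Cn$. Combining these two facts,

$$
\sum_iw(\Theta_i)|\hat P(\Theta_i)|\le Cn\log(2+R+\kappa).
$$

By (i), (ii) and Cramer's rule, the left side is at least $cn^{-1-C_1}R$. Therefore $R\le n^{C_2}$.

Take a $1/n$-net, in supremum norm, of $\{P\in\mathcal P_\theta:\sup|P|\le n^{C_2}\}$, with at most $n^C$ elements. Let $W$ be the maximum over the net of $\mathcal L(P)-\mathcal L(\log f)+nH_w^2(e^P)$. By (9), $\mathrm Ee^{W/2}\le n^C$, and so $\mathrm EW_+\le C\Lambda$.

If $P'$ is a net point nearest to $\hat P$, then (2) gives

$$
\mathcal L(P')\ge\mathcal L(\hat P)-3,\qquad H_w^2(e^{\hat P})\le2H_w^2(e^{P'})+C/n^2 .
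$$

For any fixed $P\in\mathcal P_\theta$ we have $\mathcal L(\hat P)\ge\mathcal L(P)$. Hence, on the two events,

$$
nH_w^2(e^{P'})\le W_++3+\{\mathcal L(\log f)-\mathcal L(P)\}_+ .
$$

The last term has expectation $nD_w(e^P)+\mathrm E\{\mathcal L(P)-\mathcal L(\log f)\}_+$. By (9), this is at most $nD_w(e^P)+2$. $\square$

**Lemma 2** *Assume (5), $f\in\mathcal G$, $n\ge n_0$ and $n^{-A-3}\le h\le1$. Let $B_\theta$ be the ball of radius $h\Lambda$ about $\theta$, and put $\gamma=\max(\alpha,\beta)$. Then*

$$
\mathrm EH_w^2(e^{\hat P_\theta})\le\Lambda^C\{b(h)^2F(B_\theta)+1/n\}. \tag{10}
$$

*If $b(h)\le\Lambda^{-\gamma-2}$, there is also a nonrandom $P^\circ_\theta\in\mathcal P_\theta$ such that $P_\theta^\circ(\theta)=\log f(\theta)$ and $D_w(e^{P_\theta^\circ})$ is bounded by the right side of (10).*

*Proof* Write $b=b(h)$. Outside $B_\theta$ we have $w\le e^{-\Lambda^2/5}$. If $b>\Lambda^{-\gamma-2}$, then (10) follows from the first bound of Lemma 1.

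Otherwise $h\Lambda\le1$, and $s_j=\sin(x_j-\theta_j)$ are smooth coordinates on $B_\theta$. Let $V^\circ$ and $\Phi^\circ$ be the Taylor polynomials of $V$ and $\Phi$ at $s=0$, of degrees $\lceil\beta\rceil-1$ and $\lceil\alpha\rceil-1$. Set

$$
P^\circ=V^\circ-\frac{|\Phi^\circ|^2}{2\delta^2}-\log Z .
$$

By (5), $P^\circ\in\mathcal P_\theta$, and clearly $P^\circ(\theta)=\log f(\theta)$. On the whole torus, $e^{P^\circ}\le C\delta^{-d}$ and $|P^\circ-\log f|\le C\delta^{-2}$. On $B_\theta$,

$$
|V-V^\circ|+|\Phi-\Phi^\circ|/\delta\le C\Lambda^\gamma b\le C\Lambda^{-2}.
$$

The integrand of $D_w(e^{P^\circ})$ is at most $w\max(f,e^{P^\circ})(P^\circ-\log f)^2$. We bound it on three sets.

- On $B_\theta\cap E$ we have $|P^\circ-\log f|\le C\Lambda^{\gamma+1}b\le C$. This set contributes at most $C\Lambda^{2\gamma+2}b^2F(B_\theta)$.
- On $B_\theta\setminus E$ both $|\Phi|$ and $|\Phi^\circ|$ exceed $\delta\Lambda/2$, so $\max(f,e^{P^\circ})\le C\delta^{-d}e^{-\Lambda^2/8}$.
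- Outside $B_\theta$ the weight is at most $e^{-\Lambda^2/5}$.

The last two sets contribute at most $C\delta^{-d-4}e^{-\Lambda^2/8}\le1/n$. This proves the bound on $D_w$, and Lemma 1 gives (10). $\square$

Lemma 2 controls a fit on average over its window, whereas $\hat a_0$ uses its value at the centre. The next lemma links the two without any assumption on the geometry. The quantity $\sigma$ is a sensitivity in the sense of Langberg and Schulman (2010). The proof adapts the leverage argument of Cohen et al. (2015). Put $\phi(y)=\min(1,y^2)$.

**Lemma 3** *Let $\mathcal W$ be a $D$-dimensional space of continuous functions and $\nu$ a probability measure. With $0/0=0$, define*

$$
\sigma(x)=\sup_{T\in\mathcal W}\frac{\phi(T(x))}{\int\phi(T)\,d\nu}.
$$

*Then $\nu(\sigma>u)\le8D/u$ for every $u>0$.*

*Proof* Let $r=\lfloor u/2\rfloor$, and draw $x_0,\dots,x_r$ independently from $\nu$. Condition on a value of $x_0$ with $\sigma(x_0)>u$, and choose $T$ with $\phi(T(x_0))>u\int\phi(T)\,d\nu$. By Markov's inequality, with probability at least $1/2$,

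$$
\sum_{i=1}^r\phi(T(x_i))<\phi(T(x_0))\le1 .
$$

On this event no term on the left is truncated, so $\sum_{i=1}^rT(x_i)^2<T(x_0)^2$. The leverage of $x_0$, namely $\sup_TT(x_0)^2/\sum_{i=0}^rT(x_i)^2$, then exceeds $1/2$.

The $r+1$ leverages are the diagonal entries of an orthogonal projection of rank at most $D$. At most $2D$ of them can exceed $1/2$. Exchangeability gives $\frac12\nu(\sigma>u)\le2D/(r+1)\le4D/u$. $\square$

For $Q\in\mathcal D_h$, let $Q^*$ be the set of points within distance $h\Lambda$ of $Q$. Each $Q^*$ meets at most $C\Lambda^d$ cubes of $\mathcal D_h$, and each cube meets at most $C\Lambda^d$ of the sets $Q^*$. If $\theta\in Q$, then $B_\theta\subset Q^*$ and $w\ge e^{-2\pi^2d}$ on $Q$.

**Proof of Theorem 1** If $h<n^{-A-3}$, then (8) gives $F(Q)\le1/n$ for all $Q$, and so $r_n\ge1$. If $b(h)>\Lambda^{-\gamma-2}$, the claim is again trivial. Assume that neither holds.

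Fix $Q\in\mathcal D_h$. For $\theta\in Q$ let $T_\theta=\hat P_\theta-P^\circ_\theta$, so that $T_\theta(\theta)=\hat a_0(\theta)-\log f(\theta)$. All the $T_\theta$ lie in one space $\mathcal W$: the trigonometric polynomials of degree at most $p$ in each variable.

We have $\phi(y)\le C(1-e^{y/2})^2$ and $\phi(y+y')\le2\phi(y)+2\phi(y')$. Lemma 2 therefore gives

$$
\mathrm E\int_Q\phi(T_\theta)f\le C\big\{\mathrm EH_w^2(e^{\hat P_\theta})+H_w^2(e^{P^\circ_\theta})\big\}\le\eta_Q,
$$

where $\eta_Q=\Lambda^C\{b(h)^2F(Q^*)+1/n\}$.

Apply Lemma 3 with $\nu=F(\cdot\mid Q)$, and put $\varepsilon=\eta_Q/F(Q)\ge1/n$. The function $\sigma$ is nonrandom, so $\mathrm E\phi(T_\theta(\theta))\le\min\{1,\varepsilon\sigma(\theta)\}$. Hence

$$
\int_Q\mathrm E\phi(T_\theta(\theta))f(\theta)\,d\theta\le F(Q)\int_0^1\min\{1,C\varepsilon/t\}\,dt\le\min\{F(Q),C\Lambda\eta_Q\}.
$$

Summing over $Q$ and using $\sum_QF(Q^*)\le C\Lambda^d$ completes the proof. $\square$

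**Proof of Theorem 2** The selection step follows the penalized partition approach of Donoho (1997) and Willett and Nowak (2007). The comparison partition is built in the manner of Birman and Solomyak (1967). We first bound the risk at $f$ itself.

*Selection.* A candidate is a tree with at most $2|\mathcal T|$ nodes, each labelled "split", "$\epsilon=0$" or "$\epsilon=1$". Kraft's inequality gives $\sum e^{-3|\mathcal T|}\le\sum9^{-|\mathcal T|}\le1$, where the sums run over candidates.

Condition on the first half, and apply (9) to the second half with $w\equiv1$. Multiply by $e^{-3|\mathcal T|}$, sum over candidates, and use Jensen's inequality. Since $\hat g$ maximizes (6), we obtain for every candidate $g$

$$
\mathrm E\{H^2(f,\hat g)\mid\text{first half}\}\le D_1(g)+6|\mathcal T|/n_2 .
$$

For $y,z>0$,

$$
y\log(y/z)-y+z\le C\{1+\log_+(y/z)\}(\sqrt y-\sqrt z)^2 .
$$

As $f/g\le n^C$, this gives $D_1(g)\le C\Lambda H^2(f,g)$. Also $H(f,\tilde f)\le2H(f,\hat g)$. Thus, for any nonrandom partition $\mathcal T$,

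$$
\mathrm EH^2(f,\tilde f)\le C\Lambda\Big\{\sum_{Q\in\mathcal T}\mathrm E\int_Q(\sqrt f-e^{\hat P_Q/2})^2+\frac{|\mathcal T|}n\Big\}. \tag{11}
$$

*Choice of partition.* Starting from the whole torus, split a cube $Q\in\mathcal D_h$ whenever $b(h)^2F(Q^*)>1/n$. By (8), no cube with $h\le n^{-A-2}$ is split. The tree thus has depth at most $C\Lambda\le\Lambda^2$, and its leaves have $h\ge n^{-A-3}$.

The number of cubes split at scale $h$ is at most

$$
n\sum_{Q\in\mathcal D_h}\min\{b(h)^2F(Q^*),1/n\}\le C\Lambda^d\,n\rho_n(f).
$$

Hence $|\mathcal T|\le C\Lambda^{d+1}n\rho_n(f)$. By (10), which is unaffected by halving the sample, each leaf contributes at most $\Lambda^C/n$ to the sum in (11). This proves the bound at $f$.

*The neighbourhood.* Any $f'\in\mathcal U_n(f)$ belongs to $\mathcal G$ with $L+1$ in place of $L$. On $E$ the exponents in (3) for $f$ and $f'$ differ by at most 3. Off $E$ both densities have mass at most $n^{-2}$. So their normalizing constants are comparable, and $F'(Q)\le CF(Q)+F'(Q\setminus E)$. It follows that $\rho_n(f')\le C\rho_n(f)$. $\square$

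**Proof of Theorem 3** Let $h$ attain the maximum in (4), and put $u_Q=\min\{b(h)^2F(Q),1/n\}$. For large $C_0$ we have $h\le1/4$.

Discard the cubes with $F(Q\cap E)<F(Q)/2$. By (8), this removes at most $2n^{-2}$ from $\sum u_Q$. Among the rest, keep one of the $2^d$ parity classes, chosen so that $\sum u_Q\ge c\rho_n(f)$. The concentric doubles $2Q$ of the retained cubes have disjoint interiors.

Let $\psi_Q$ be translates and dilates of a fixed smooth bump, with $0\le\psi_Q\le1$, equal to 1 on $Q$ and supported in $2Q$. For signs $\tau=(\tau_Q)$ and amplitudes $a_Q\ge0$, put $\xi_\tau=\sum_Q\tau_Qa_Q\psi_Q$.

We define un-normalized densities $g_\tau$ in two cases. On $2Q$, the function $g_\tau$ will depend only on $\tau_Q$. Call its two versions $g_+$ and $g_-$, and put

$$
e_Q=\int_{2Q}(\sqrt{g_+}-\sqrt{g_-})^2 .
$$

*Case 1: $b(h)\le2h^\beta$.* Take $g_\tau=fe^{\xi_\tau}$, with $a_Q\le ch^\beta$. For small $c$ we have $\|\xi_\tau\|_\beta\le1$. At the largest allowed amplitude, $e_Q\ge a_Q^2F(Q)\ge cu_Q$.

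*Case 2: $b(h)>2h^\beta$.* Then $b(h)\le2\min(1,h^\alpha/\delta)$. At every point, at least one of the two values $s\in\{0,\delta/(2\Lambda)\}$ satisfies $|\Phi_1+s|\ge\delta/(4\Lambda)$. After losing a further factor 2 in $\sum u_Q$, we may therefore fix $s$ so that every retained cube has

$$
F\big(Q\cap E\cap\{|\Phi_1+s|\ge\delta/(4\Lambda)\}\big)\ge F(Q)/4. \tag{12}
$$

Obtain $g_\tau$ from (3) by replacing $\Phi_1$ with $\Phi_1+s+\xi_\tau$ and keeping $Z$ unchanged. Require $a_Q\le c\min(\delta,h^\alpha)/\Lambda$. For small $c$, the perturbation has $\alpha$-norm at most 1 and supremum at most $\delta/\Lambda$. On $E$ we then have $|\log(g_\tau/f)|\le2$. On $Q$,

$$
|\log(g_+/g_-)|=2a_Q|\Phi_1+s|/\delta^2 .
$$

At the largest allowed amplitude this is at least $cb(h)/\Lambda^2$ on the set in (12). So $e_Q\ge cu_Q/\Lambda^4$ at that amplitude.

In both cases $e_Q$ is continuous in $a_Q$ and vanishes at $a_Q=0$. We may thus choose the amplitudes so that $e_Q=c_1u_Q/\Lambda^4$ exactly, with $c_1$ a small constant. The masses $Z_\tau=\int g_\tau$ lie in $[c,C]$, and $f_\tau=g_\tau/Z_\tau\in\mathcal U_n(f)$.

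Give the signs the uniform prior, and let $\bar Z$ be the prior mean of $Z_\tau$. By the Cauchy–Schwarz inequality,

$$
\mathrm{Var}(Z_\tau)=\frac14\sum_Q\Big\{\int_{2Q}(g_+-g_-)\Big\}^2\le\frac12\sum_Qe_Q\int_{2Q}(g_++g_-)\le C\max_Qe_Q .
$$

If $\tau$ and $\tau'$ differ only at $Q$, then $H^2(f_\tau,f_{\tau'})\le Ce_Q\le Cc_1/n$. For small $c_1$, their $n$-fold products are within total variation $1/2$.

Assouad's argument (Tsybakov 2009, Chap. 2), applied on the disjoint sets $2Q$, shows that any estimator $\hat f$ has Bayes risk

$$
\mathrm EH^2(\bar Z\hat f,g_\tau)\ge c\sum_Qe_Q .
$$

On the other hand, $H^2(\bar Z\hat f,g_\tau)\le CH^2(\hat f,f_\tau)+C(Z_\tau-\bar Z)^2$. Therefore

$$
\mathrm EH^2(\hat f,f_\tau)\ge c\sum_Qe_Q-C\max_Qe_Q\ge\frac{c_1}{\Lambda^4}\Big\{c\rho_n(f)-\frac Cn\Big\}.
$$

The theorem follows when $C_0$ is large enough. $\square$

**Proof of Corollary 1** For every dyadic $h$ we have $\rho_n(f)\le r_n(f,h)$. Indeed, finer scales contribute at most $b(h)^2$ to (4). Coarser scales contribute at most $\sum_{Q\in\mathcal D_h}\min\{F(Q),1/n\}$, by subadditivity.

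Let $h$ be the smallest dyadic scale that is at least

$$
\min\{n^{-1/(2\beta+k)},\ (\delta^2/n)^{1/(2\alpha+k)}\}.
$$

The conditions $\alpha\ge\beta+1$ and $n\delta^{2\beta+k}\le1$ imply $h\ge\delta$. Cubes that meet $E$ then lie in $\{|\Phi|\le C\Lambda h\}$, so there are at most $\Lambda^Ch^{-k}$ of them. The other cubes have total mass at most $n^{-2}$. Hence $r_n(f,h)\le b(h)^2+\Lambda^C/(nh^k)$, which gives (7). $\square$

**Proof of Theorem 4** Give $u$, $v_j$ and $v_j'$ independent uniform priors. Write $\Theta_i=(T_i,Y_i)$. Then $T_i$ is uniform and $Y_{i1}=u+\varphi(T_i)+\zeta_i$. The variables $\zeta_i,Y_{i2},\dots$ are independent, with density proportional to $\exp\{-\sin^2y/(2\delta^2)\}$.

Take $\eta=2\lceil1/\delta\rceil$, and put

$$
\chi=\mathrm Ee^{-\mathrm i\eta\zeta_1}=\frac{I_{\lceil1/\delta\rceil}(1/(4\delta^2))}{I_0(1/(4\delta^2))},
$$

where $I_\nu$ is the modified Bessel function. This ratio lies in $(0,1)$ and tends to $e^{-2}$ as $\delta\to0$. So $c\le\chi\le1-c$ for all $\delta\le1$. We use the inequality

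$$
\int|\hat f-f|\ge\int_{\mathbb T^k}\Big|\int(\hat f-f)(t_0,y)e^{-\mathrm i\eta y_1}dy\Big|\,dt_0 .
$$

Fix $t_0$, and multiply the inner integral by $e^{\mathrm i\eta\{u+\varphi(t_0)\}}$. Average it over $u$ and the $Y_{ij}$, $j\ge2$, holding $\varphi$, $T_i$ and $\zeta_i$ fixed. By linearity and Jensen's inequality, its expected modulus is at least

$$
\varrho=\mathrm E\Big|\frac1n\sum_ig(T_i)e^{-\mathrm i\eta\{\varphi(T_i)-\varphi(t_0)+\zeta_i\}}-c_0\Big|,\qquad c_0=(2\pi)^{-k}\chi,
$$

for some bounded nonrandom function $g$. It suffices to bound $\varrho$ from below.

With $\mathrm{sinc}\,z=\sin z/z$, define

$$
\omega(t)=\mathrm Ee^{-\mathrm i\eta\{\varphi(t)-\varphi(t_0)\}}=\prod_{j=1}^k\mathrm{sinc}\{\eta(\sin t_j-\sin t_{0j})\}\,\mathrm{sinc}\{\eta(\cos t_j-\cos t_{0j})\}.
$$

The $j$th factor has modulus at most $\min\{1,C\delta/|t_j-t_{0j}|\}$. Thus $|\omega|\le1$ and $\mathrm E\omega(T_1)^2\le C\delta^k$.

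Moving the expectation inside the modulus gives $|\chi\mathrm E(g\omega)(T_1)-c_0|\le\varrho$. So either $\varrho\ge c_0/2$, and we are done, or $\mathrm E|g\omega|(T_1)\ge c_0/2$.

In the second case, condition on $\varphi$ and the $T_i$. The variables $e^{-\mathrm i\eta\zeta_i}$ are independent and bounded, with variance $1-\chi^2\ge c$. Centring the sum and comparing its second and fourth moments gives

$$
\varrho\ge\frac cn\,\mathrm E\Big\{\sum_i|g(T_i)|^2\Big\}^{1/2}.
$$

The Cauchy–Schwarz inequality, followed by Jensen's inequality conditionally on each $T_i$, yields

$$
\mathrm E\Big\{\sum_i|g(T_i)|^2\Big\}^{1/2}\ge\sum_i\mathrm E\frac{|g\omega|(T_i)}{\{1+\sum_{l\ne i}\omega(T_l)^2\}^{1/2}}\ge\frac{n\,\mathrm E|g\omega|(T_1)}{(1+Cn\delta^k)^{1/2}} .
$$

Hence $\varrho\ge c(1+n\delta^k)^{-1/2}$ for every $t_0$. Integrating over $t_0$ completes the proof. $\square$
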